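# Attention Can Represent Additive Models Exactly: Tight Size Bounds for One-Layer Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Leemann et al. (2024) proved that transformers without positional embeddings cannot represent the additive models behind common feature attributions. They argued informally that positional embeddings do not change this at realistic sizes. We determine how far their theorem extends for one-layer softmax encoders with a `[CLS]` token, additive positional embeddings, $H$ heads, $m$ ReLU units and no layer normalization. We require exact outputs on all sequences of length at most $C$. For every linear model with non-constant token weights, the smallest possible $H+m$ is $\log_2 C+O(\log\log C)$. Attention alone suffices ($m=0$), and the optimal number of heads is then $\Theta(\log C)$, against exactly $C$ without positional embeddings. For almost every position-dependent additive model on a fixed vocabulary, the optimal number of heads at $m=0$ is $\Theta(\sqrt C)$. The lower bounds allow any embedding dimension and arbitrary real weights.

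## 1 Introduction

Transformers (Vaswani et al., 2017) are routinely explained by methods such as LIME (Ribeiro et al., 2016), which give each token a score and add the scores up. It is therefore natural to ask whether a transformer can compute such a sum in the first place. The difficulty is that attention computes averages, whose normalization changes with the input length.

Leemann et al. (2024) turned this observation into an impossibility theorem, which motivates their surrogate model SLALOM. Their proof shows that the inputs $[\tau],[\tau,\tau],\ldots$ all receive the same output. This step fails if the model has positional embeddings, and also if every input starts with a `[CLS]` token. In their Appendix C.2, they argue informally that the conclusion survives in practice: the feed-forward block would have to invert the softmax on exponentially many inputs, and 3072 hidden units would be too few at context length 1024.

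In this work, we show that the theorem does extend to one-layer ReLU encoders with positional embeddings, but only up to logarithmic size. At context length 1024, one head and ten ReLU units already represent every linear model. The feed-forward block can even be removed, because heads can cancel each other's normalization. Table 1 collects the results.

| Target | `[CLS]` | Positional embeddings | ReLU units | Smallest size |
|---|---|---|---|---|
| Linear | no | no | allowed | impossible (Leemann et al.) |
| Linear | yes | no | none | $H=C$ |
| Linear | yes | yes | none | $H=\Theta(\log C)$ |
| Linear | yes | yes | allowed | $H+m=\log_2C+O(\log\log C)$ |
| Almost every additive model | yes | yes | none | $H=\Theta(\sqrt C)$ |

**Table 1: The cost of exact additivity** for one-layer encoders without layer normalization, on all lengths up to $C$. Linear models have non-constant token weights. The vocabulary is fixed in the last row.

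For this architecture, our contributions are as follows:

1. We extend the impossibility theorem to arbitrary additive positional embeddings and show that the resulting size bound has the optimal leading constant.
2. We represent every linear model with $O(\log C)$ heads and no feed-forward block.
3. We prove matching bounds of order $\sqrt C$ on the heads that attention alone needs for generic position-dependent weights.
4. We show that constant size suffices for linear models after switching to a decoder, adding a second layer, or allowing a gated unit.

## 2 Related Work

**Counting with attention.** Counting a token is a special linear model. Yehudai et al. (2024) study the dimension and feed-forward width needed to count the query token. A start token is known to reveal length through its share of attention (Kazemnejad et al., 2023). Closest to our setting, Shaffy et al. (2026) analyze one head with a boundary token, no positional embeddings and no feed-forward block. They rule out exact counting by softmax attention with a linear readout, and find the norms needed for counting after rounding. Our bounds allow many heads, positional embeddings and ReLU readouts of any depth.

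**Head complexity.** Hsu (2026), Hsu & Xu (2026) and Rajaraman et al. (2026) bound the heads needed for Boolean functions of a fixed length. We share their first step of clearing softmax denominators, and Proposition 4.4 uses partial fractions as Rajaraman et al. do. At a fixed length, however, one uniform head represents any linear model. Our lower bounds must therefore compare different lengths.

**Algebraic tools.** Critical points of functions $\sum_h a_h\ln\ell_h$, with $\ell_h$ affine, are a classical subject (Varchenko, 1995). Our Lemma 5.2 rewrites a known curve of such critical points, that of the braid arrangement (Cohen et al., 2010, Example 2.6). Lemma A.1 is the standard raising and lowering argument (Proctor, 1982), in a form related to bounds on skew covers of the cube (Ivanisvili et al., 2023; Sauermann & Xu, 2023). The parameter count in Proposition 4.3 follows the pattern of Paterson & Stockmeyer (1973).

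Our contribution is to identify input lengths with critical points, and to use this correspondence for both lower bounds and constructions.

## 3 Preliminaries

### 3.1 Inputs and additive models

Let $\mathcal V$ be a finite vocabulary with at least two tokens, and let $C\ge2$. An input is a sequence $\boldsymbol t=[t_1,\ldots,t_n]$ with $1\le n\le C$. An *additive model* is a function

$$\boldsymbol t\mapsto b+\sum_{i=1}^n w_i(t_i),\qquad w_i:\mathcal V\to\mathbb R. \tag{1}$$

It is *linear* if all $w_i$ equal one map $w$. A linear model is *non-trivial* if $w$ is not constant. A network *represents* the model if the two agree on every input.

### 3.2 The one-layer encoder

We use the architecture of Leemann et al., prepend $t_0=$ `[CLS]`, and embed position $i$ as $\boldsymbol e(t_i)+\boldsymbol p_i$. The vectors $\boldsymbol p_i$ are arbitrary. The output is read at position 0, whose query does not depend on the input. Keys and values are affine in the embeddings, so

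$$F(\boldsymbol t)=g\left(\sum_{h=1}^H\frac{\sum_{i=0}^n e^{s_h(t_i)+\pi_h(i)}\big(v_h(t_i)+u_h(i)\big)}{\sum_{i=0}^n e^{s_h(t_i)+\pi_h(i)}}\right). \tag{2}$$

Here $s_h,\pi_h$ are real-valued and $v_h,u_h$ take values in some $\mathbb R^{d'}$. Without positional embeddings, $\pi_h$ and $u_h$ vanish.

The readout $g$ comprises the skip connection, feed-forward block and classification head. We take it to be a ReLU network with $m$ units in total, of any depth and with skip connections. At every point, $g$ agrees with one of $2^m$ fixed affine functions, one per activation pattern. The encoder is *attention-only* if $m=0$.

Conversely, every expression (2) is realized by an encoder of embedding dimension $H(d'+1)+d'$. We give each head's logit and value their own coordinates, use constant queries, and reserve $d'$ coordinates for the output.

### 3.3 Positional heads

A head is *positional* if $s_h$ is constant on $\mathcal V$. We write $z_h(i)>0$ for its exponentiated logit at position $i$, and $Z_h(n)=\sum_{i=0}^n z_h(i)$ for its normalizer. Every positive, strictly increasing sequence is the normalizer of such a head.

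A positional head can add any function $\beta(n)$ of the length to its output. This follows by telescoping from the choice

$$u_h(0)=\beta(0),\qquad u_h(i)=\frac{Z_h(i)\beta(i)-Z_h(i-1)\beta(i-1)}{z_h(i)}. \tag{3}$$

Now give the heads token values $a_hw(\tau)$, with value zero on `[CLS]`. They sum to $\sum_{i=1}^n c_iw(t_i)$ provided that

$$\sum_h a_h\frac{z_h(i)}{Z_h(n)}=c_i\qquad(1\le i\le n\le C). \tag{4}$$

We write $S_n=c_1+\cdots+c_n$, with $S_0=0$.

## 4 Analysis

### 4.1 Small encoders cannot represent linear models

The vectors $(z(i),c_i)$ are the increments of the sequence $(Z(n),S_n)$. Equation (4) thus says that $(Z(n),S_n)$ is a critical point of

$$\sum_h a_h\ln Z_h-S$$

along all earlier increments. For a non-trivial linear model, every length needs a critical point with a new value of $S$. Only finitely many such values are available.

**Proposition 4.1 (Linear models need logarithmic size).** *If an encoder (2) represents a non-trivial linear model, then*

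$$C\le 6(H+1)(m+1)\,2^{H+m}.$$

*In particular, $H+m\ge\log_2C-2\log_2\log_2(2C)-3$.*

*Proof sketch.* On a curve of critical points we would have $dS=\sum_h a_h\,dZ_h/Z_h$. Comparing poles shows that $S$ is constant on the curve, and Bézout's inequality then leaves at most $2^H$ values of $S$. A covering argument on the Boolean cube handles the non-positional heads and the ReLU units. Complete proofs for this section are in Appendix A.

In particular, no fixed $H$ and $m$ suffice for all context lengths, even if the dimension and all weights are chosen anew for each $C$. An encoder that classifies on its first ordinary token obeys the same bound with $C-1$ in place of $C$, since we may hold that token fixed.

The argument also covers rotary embeddings and relative position biases, at the cost of a factor of two in size.

**Corollary 4.2 (Arbitrary logits need logarithmic size too).** *Replace the logits in (2) by arbitrary real functions of $(h,t_i,i)$. If the resulting network represents a non-trivial linear model, then $C\le2(H+1)^3\,4^{H+m}$.*

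### 4.2 Position-dependent weights need many more heads

A system with $H$ heads can have exponentially many critical points, but they are governed by only $O(H^2)$ parameters. This is too few for unstructured weights.

**Proposition 4.3 (Generic additive models need $\sqrt C$ heads).** *Suppose that for two tokens $\tau,\tau'$, the $C$ numbers $c_i=w_i(\tau')-w_i(\tau)$ are algebraically independent over $\mathbb Q$. Then every attention-only encoder (2) representing (1) has $H>\sqrt C-2$.*

The hypothesis fails only on a set of weights of Lebesgue measure zero. By the Lindemann–Weierstrass theorem, it holds for $c_i=\exp(\sqrt{q_i})$, where $q_i$ is the $i$-th prime.

### 4.3 Without positional embeddings, every length costs a head

The `[CLS]` token alone already makes linear models representable, although at a much larger size.

**Proposition 4.4 (Exactly $C$ heads without positional embeddings).** *For every non-trivial linear model, the smallest attention-only encoder (2) without positional embeddings that represents it has exactly $C$ heads.*

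## 5 Encoders That Represent Additive Models

We now match the lower bounds. The offset $b$ is always supplied by the readout.

### 5.1 A logarithmic number of ReLU units inverts the softmax

**Proposition 5.1 (The leading constant is optimal).** *Every linear model is represented by an encoder (2) with one head and one hidden layer of $\lceil\log_2C\rceil$ ReLU units.*

*Proof.* A uniform head outputs $y=\sum_iw(t_i)/(n+1)$. By (3), it can also output the $\lceil\log_2C\rceil$ binary digits $\beta_j$ of $n-1$. With $M=\max|w|$, we have $|y|\le M$ and hence

$$\beta_jy=\operatorname{ReLU}\big(y+M(2\beta_j-1)\big)-M\beta_j.$$

The readout returns $2y+\sum_j2^j\beta_jy=(n+1)y$. ∎

Without `[CLS]`, the same construction works with $n$ in place of $n+1$. The informal argument of Leemann et al. treats the inversion as memorization of exponentially many inputs. Here it is a multiplication by a number that the positional embeddings supply.

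### 5.2 Attention heads can cancel their own normalization

To obtain (4), it suffices to find positive, strictly increasing sequences $Z_h$ with

$$\sum_h a_h\frac{Z_h(i)}{Z_h(n)}=S_i-S_n\qquad(0\le i,n\le C). \tag{5}$$

Indeed, subtracting the equations for $i$ and $i-1$ gives (4).

If monotonicity were not required, the case $S_n=n$ would need only two terms per binary digit of $n$. But digits oscillate, whereas a softmax normalizer must grow. The following identity removes this obstacle.

**Lemma 5.2 (Five increasing ratios sum to one).** *For $\delta>0$, define*

$$(f_1,\ldots,f_5)(\xi)=\left(\xi,\ \xi+\delta,\ \frac{\xi}{1-\xi},\ \frac{\xi+\delta}{1-\xi},\ \frac{\xi(\xi+\delta)}{1-\xi}\right),$$

$$(\kappa_1,\ldots,\kappa_5)=\left(-\tfrac1\delta,\ 1+\tfrac1\delta,\ 1+\tfrac1\delta,\ -\tfrac1\delta,\ -1\right).$$

*Each $f_k$ is positive and strictly increasing on $(0,1)$, and*

$$\sum_{k=1}^5\kappa_k\frac{f_k(\xi)}{f_k(\eta)}=1\qquad\text{for all }\xi,\eta\in(0,1).$$

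We can therefore replace any positive sequence $Y(n)$ in (5) by the five sequences $Y(n)f_k(\xi(n))$. These are increasing once $\delta$ and $\xi(n)$ are chosen suitably.

**Proposition 5.3 (Logarithmically many heads suffice).** *Every linear model is represented by an attention-only encoder (2) with $10\lceil\log_2(C+1)\rceil$ heads and readout $g(y)=b+y$. Its logits are at most $\ln(40C)$ in absolute value, and its values are at most $8C\max|w|$ in absolute value.*

Exactness thus requires neither hard attention nor exponentially large weights.

For arbitrary position weights we use the critical points constructively. We perturb a function with many nondegenerate critical points until their $S$-coordinates take prescribed values.

**Proposition 5.4 ($O(\sqrt C)$ heads suffice on a fixed vocabulary).** *Let $N=\max\{3,\lceil\sqrt{C+1}\rceil\}$. Every additive model is represented by an attention-only encoder (2) with $20N(|\mathcal V|-1)$ heads.*

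These three statements are proved in Appendix B. This completes Table 1.

### 5.3 The lower bounds do not extend to neighboring architectures

**Proposition 5.5 (Constant size elsewhere).** *With a start token and positional embeddings, every linear model is represented by each of the following:*

1. *a one-layer attention-only decoder with one head, read at the last position;*
2. *a two-layer attention-only encoder with one head per layer;*
3. *a one-layer encoder with one head and one gated unit $(y,y')\mapsto y\operatorname{ReLU}(y')$.*

*Proof.* For (1), let the positional embedding supply the query $\ln(C+1-n)$, and let the key indicate the start token. The normalizer is $(C+1-n)+n=C+1$. Use values $(C+1)w(t_i)$, with value zero on the start token.

For (2), the first layer writes $\ln(C+1-n)$ into an unused coordinate by (3). The second layer proceeds as in (1).

For (3), a uniform head outputs $y=\sum_iw(t_i)/(n+1)$ and $y'=n+1$. ∎

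## 6 Discussion and Conclusion

We have located the size at which the impossibility theorem of Leemann et al. stops holding for one-layer ReLU encoders with positional embeddings. Their formal results are unaffected. However, the threshold is far below practical network sizes. This suggests that the failure to learn linear models in their experiments needs an explanation other than the cost of undoing the softmax.

Our results have limitations. They concern exact representation in real arithmetic and say nothing about training. Without a bound on the weights, exactness is essential: one head with weight $\Gamma$ on `[CLS]` outputs $\frac{\Gamma}{\Gamma+n}\sum_iw(t_i)$, which converges to the linear model as $\Gamma\to\infty$ (cf. Shaffy et al., 2026). We do not cover layer normalization or smooth activations. The leading constant for attention-only encoders lies between 1 and 10 and remains open, as does the optimal dependence on $|\mathcal V|$ in Proposition 5.4.

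## References

- D. Cohen, G. Denham, M. Falk, A. Varchenko. Vanishing products of one-forms and critical points of master functions. arXiv:1010.3743, 2010.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 24, 1983.
- D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.
- D. Hsu, M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
- P. Ivanisvili, O. Klein, R. Vershynin. Covering the hypercube, the uncertainty principle, and an interpolation formula. Preprint, 2023.
- A. Kazemnejad et al. The impact of positional encoding on length generalization in transformers. *NeurIPS*, 2023.
- T. Leemann, A. Fastowski, F. Pfeiffer, G. Kasneci. Attention mechanisms don't learn additive models: Rethinking feature importance for transformers. *TMLR*, 2024. arXiv:2405.13536.
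- D. Mumford. *Abelian Varieties*. Oxford University Press, 1970.
- M. Paterson, L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing* 2, 1973.
- R. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods* 3, 1982.
- R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- M. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. *KDD*, 2016.
- L. Sauermann, Z. Xu. Essential covers of the hypercube require many hyperplanes. Preprint, 2023.
- A. Shaffy, M. Dhakal, S. Shrestha, K. Ross. Counting with attention and LayerNorm: Norm scaling and representation geometry. arXiv:2610.16653, 2026.
- A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Mathematica* 97, 1995.
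- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- G. Yehudai et al. When can transformers count to n? arXiv:2407.15160, 2024.

## A Proofs of the Lower Bounds

### A.1 Reduction to positional heads

Write $|\ell|$ for the number of nonzero coefficients of a linear form $\ell$.

**Lemma A.1.** *Let $\ell_1,\ldots,\ell_M$ be real linear forms with $|\ell_j|\ge2j-1$. No polynomial of the form $\ell_1\cdots\ell_M+(\text{terms of degree}<M)$ vanishes on all of $\{0,1\}^n$.*

*Proof.* A polynomial vanishing on the cube has zero multilinear reduction. The degree-$M$ part of this reduction is the product $\ell_1\cdots\ell_M$ in the algebra $\mathbb R[x]/(x_1^2,\ldots,x_n^2)$. It therefore suffices to show that, in this algebra, multiplication by $\ell$ is injective in degree $k$ whenever $|\ell|\ge2k+1$.

Rescale the variables so that $\ell=\sum_{i\in T}x_i$, and declare the squarefree monomials $x_I$ orthonormal. The multiplication map $U$ adds an element of $T$ to $I$ in all possible ways, and its adjoint removes one. Hence

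$$(U^*U-UU^*)x_I=(|T|-2|I\cap T|)\,x_I.$$

For $f$ homogeneous of degree $k$, this gives $\|Uf\|^2\ge(|T|-2k)\|f\|^2\ge\|f\|^2$. ∎

Restrict the vocabulary to two tokens, named 0 and 1, and put $c_i=w_i(1)-w_i(0)$. For a non-trivial linear model, choose them so that $c_i=c\ne0$. Suppose that $P$ heads are positional on this vocabulary. Call the remaining $K=H-P$ heads *content heads*.

Let $g_1,\ldots,g_R$, with $R=2^m$, be the affine functions associated with the activation patterns of $g$. Let $a_{rh}$ be the linear part of $g_r$ applied to $v_h(1)-v_h(0)$. These numbers do not depend on the length.

Fix a length $n$. On inputs $x\in\{0,1\}^n$, all numerators and denominators in (2) are affine in $x$. If we replace $g$ by $g_r$ and subtract the target, we obtain

$$L_{r,n}(x)+\text{const}+\sum_{h\text{ content}}\frac{N_{rh}(x)}{D_h(x)}, \tag{6}$$

where $N_{rh}$ and $D_h$ are affine and

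$$L_{r,n}(x)=\sum_{i=1}^n\left(\sum_{h\text{ positional}}a_{rh}\frac{z_h(i)}{Z_h(n)}-c_i\right)x_i.$$

For a content head, the linear part $D_h^{\rm lin}$ has coefficients $e^{\pi_h(i)}(e^{s_h(1)}-e^{s_h(0)})$. All $n$ of them are nonzero.

At each $x$, at least one of the $R$ expressions (6) vanishes. We clear denominators in each and multiply them together. This gives a polynomial

$$\prod_{r=1}^R L_{r,n}\cdot\prod_{h\text{ content}}(D_h^{\rm lin})^R+\big(\text{terms of degree}<R(K+1)\big) \tag{7}$$

that vanishes on the cube. List the factors $L_{r,n}$ first, in order of increasing $|L_{r,n}|$. Lemma A.1 then yields the following.

> **($\ast$)** If $n\ge2R(K+1)-1$, there is $j\in\{1,\ldots,R\}$ such that at least $j$ indices $r$ satisfy $|L_{r,n}|\le2j-2$.

### A.2 Counting critical points

We use three standard facts of complex algebraic geometry.

- The common zero set of $P$ polynomials of degree at most two in an affine space has at most $2^P$ irreducible components (Bézout's inequality; Heintz, 1983).
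- Any two distinct points of an irreducible variety lie on an irreducible curve in it (Mumford, 1970, §6).
- A coordinate projection of a variety defined over a subfield $\mathbb K$ is a Boolean combination of varieties defined over $\mathbb K$ (quantifier elimination; see Heintz, 1983).

**Lemma A.2.** *Let $a\in\mathbb C^P$ and $o\in\mathbb C^{P+1}$, and let $W\subseteq\mathbb C^{P+1}$ be a linear subspace. Let $\Sigma$ be the set of all $S\in\mathbb C$ for which some $Z\in(\mathbb C\setminus\{0\})^P$ satisfies*

$$(Z,S)\in o+W,\qquad\sum_h a_h\frac{z_h}{Z_h}=\gamma\quad\text{for all }(z,\gamma)\in W.$$

*Then $|\Sigma|\le2^P$. If $a$, $o$ and a spanning set of $W$ have coordinates in a subfield $\mathbb K$, every element of $\Sigma$ is algebraic over $\mathbb K$.*

*Proof.* Introduce variables $y_h=1/Z_h$. The conditions become affine equations in $(Z,S,y)$ together with the $P$ quadratic equations $y_hZ_h=1$. Their solution set has at most $2^P$ irreducible components. We claim that $S$ is constant on each.

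Otherwise, $S$ is non-constant on an irreducible curve of solutions. Pass to the compact Riemann surface of this curve. There $S$ and the $Z_h$ are meromorphic, and no $Z_h$ is identically zero. Away from finitely many points, the derivative of $(Z,S)$ in a local coordinate lies in $W$. Thus

$$dS=\sum_h a_h\frac{dZ_h}{Z_h}.$$

The right side has at most simple poles. The non-constant function $S$ has a pole, at which $dS$ has a pole of order at least two. This contradiction proves $|\Sigma|\le2^P$.

Finally, $\Sigma$ is a Boolean combination of zero sets of polynomials in $\mathbb K[S]$. Such a set is cofinite if it contains an element transcendental over $\mathbb K$. ∎

Statement ($\ast$) allows (4) to fail at some positions. The next lemma accounts for these failures.

**Lemma A.3.** *Let $c\neq0$ and $a\in\mathbb R^P$. Let $z_h(i)>0$ be given for $1\le h\le P$ and $0\le i\le C$, with partial sums $Z_h(n)$. Call $i\in\{1,\ldots,n\}$ wrong at length $n$ if $\sum_h a_hz_h(i)/Z_h(n)\ne c$. For every integer $E\ge1$, at most $E(P+1)2^P$ lengths $n\in\{1,\ldots,C\}$ have fewer than $E$ wrong positions.*

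*Proof.* Put $\hat z(i)=(z(i),c)\in\mathbb R^{P+1}$. Start with $E$ empty lists and process $i=1,\ldots,C$ in order. Place $i$ in the first list whose vectors do not already span $\hat z(i)$, if there is such a list. Position 1 is placed, and at most $E(P+1)$ positions are placed in total.

Split $\{1,\ldots,C\}$ into blocks, each consisting of a placed position and the unplaced positions immediately following it. Fix a block starting at $p$, and let $W$ be the complex span of $\hat z(i)$ over its unplaced positions. Then $W$ lies in the span of each of the $E$ lists, as they stand after step $p$.

Suppose that a length $n$ in this block has fewer than $E$ wrong positions. The lists are disjoint, so one of them contains no wrong position. The functional

$$(z,\gamma)\mapsto\sum_h a_h\frac{z_h}{Z_h(n)}-\gamma$$

vanishes on that list, and hence on $W$. Moreover, $(Z(n),cn)\in(Z(p),cp)+W$. Thus $cn$ belongs to a set $\Sigma$ as in Lemma A.2 that depends only on the block. Each block therefore contains at most $2^P$ such lengths. ∎

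### A.3 Proof of Proposition 4.1

Consider a length $n\ge2R(K+1)$. Take $j$ from ($\ast$), and let $J$ be the power of two with $J\le j<2J$. Then at least $J$ indices $r$ satisfy $|L_{r,n}|<4J$.

Fix $J$ and apply Lemma A.3 with $E=4J$ to each $r$. In total, at most $4JR(P+1)2^P$ pairs $(r,n)$ satisfy $|L_{r,n}|<4J$. Each length assigned to $J$ accounts for at least $J$ of these pairs, so there are at most $4R(P+1)2^P$ such lengths.

There are $m+1$ possible values of $J$. Hence

$$C\le2R(K+1)+4(m+1)R(P+1)2^P\le6(H+1)(m+1)2^{H+m}.$$

For the last claim we may assume $H+m\le\log_2C$. Then $(H+1)(m+1)\le(\log_2(2C))^2$, and we take logarithms. ∎

### A.4 Proof of Corollary 4.2

Let $z_h(i)$ be the exponentiated logit of token 0 at position $i$, or of `[CLS]` when $i=0$. Put $M=R(H+1)$ and fix a length $n$. Numerators and denominators are still affine in $x$.

As long as some denominator depends on at least one but fewer than $2M$ free variables, fix those variables to 0. Each head triggers this step at most once, so at most $2MH$ variables are fixed.

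On the remaining subcube, each denominator is either constant or depends on at least $2M$ variables. Heads of the first kind act as positional heads with normalizer $Z_h(n)$. We obtain (7) in the free variables, with at most $M$ linear factors. By Lemma A.1, some $L_{r,n}$ has fewer than $2M$ nonzero coefficients on the free variables. It therefore has fewer than $2M(H+1)$ wrong positions in total.

There are at most $R2^H$ choices for $r$ and the set of heads of the first kind. Applying Lemma A.3 to each choice gives

$$C\le R2^H\cdot2M(H+1)\cdot(H+1)2^H=2(H+1)^3\,4^{H+m}.\qquad∎$$

### A.5 Proof of Proposition 4.3

Take $\tau,\tau'$ as the tokens 0 and 1. Here $R=1$, so ($\ast$) gives $L_{1,n}=0$ for all $n\ge2K+1$.

Let $W_n$ be the span of $(z(i),c_i)$ for $1\le i\le n$, where $z$ collects the positional heads. Select the vectors at which this increasing chain of subspaces grows. There are at most $P+1$ of them, and each $W_n$ is spanned by a subset.

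Let $\mathbb K$ be generated over $\mathbb Q$ by the coordinates of these vectors, of $Z(0)$, and of $a=(a_{1h})_h$. Its transcendence degree is at most $(P+1)^2+2P$.

Lemma A.2, with $W=W_n$ and $o=(Z(0),0)$, shows that $S_n$ is algebraic over $\mathbb K$ for every $n\ge2K+1$. The numbers $S_1,\ldots,S_C$ are algebraically independent over $\mathbb Q$ because the $c_i$ are. Hence $C-2K\le(P+1)^2+2P$, and

$$C\le(H+1)^2+2H<(H+2)^2.\qquad∎$$

### A.6 Proof of Proposition 4.4

**Lower bound.** Without positional embeddings, every affine function in (6) is affine in $k=\sum_ix_i$. In particular, $L_{1,n}=\lambda(n)k$, where

$$\lambda(n)=\sum_{h\text{ positional}}\frac{a_{1h}}{n+b_h}-c,\qquad b_h=\frac{z_h(0)}{z_h(1)}>0.$$

If $\lambda(n)\ne0$, clearing denominators in (6) gives a polynomial in $k$ of degree exactly $K+1$. It has the roots $0,\ldots,n$, so $n\le K$. Thus $\lambda$ vanishes at $K+1,\ldots,C$. Since $c\ne0$, it has at most $P$ zeros. Therefore $C\le K+P=H$.

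**Upper bound.** Partial fractions give numbers $a_h$ with

$$\sum_{h=1}^C\frac{a_h}{n+h}=1-\prod_{h=1}^C\frac{n-h}{n+h}.$$

The right side equals 1 for $n=1,\ldots,C$. Let head $h$ give `[CLS]` logit $\ln h$ and value zero, and give each token $\tau$ logit zero and value $a_hw(\tau)$. Then (4) holds with $c_i=1$. ∎

## B Proofs of the Constructions

### B.1 Proof of Lemma 5.2

Each $f_k$ is a product of positive, strictly increasing factors. Put $\Delta=\xi-\eta$ and

$$A=\frac\xi\eta=1+\frac\Delta\eta,\qquad B=\frac{\xi+\delta}{\eta+\delta}=1+\frac\Delta{\eta+\delta},\qquad G=\frac{1-\xi}{1-\eta}=1+\frac\Delta{\eta-1}.$$

After multiplication by $\delta G$, the identity reads

$$-(AG+B)+(1+\delta)(BG+A)-\delta(AB+G)=0.$$

The three brackets are quadratics in $\Delta$ with the same constant and linear terms. These terms cancel because $-1+(1+\delta)-\delta=0$. The coefficient of $\Delta^2$, multiplied by $\eta(\eta+\delta)(\eta-1)$, is

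$$-(\eta+\delta)+(1+\delta)\eta-\delta(\eta-1)=0.\qquad∎$$

### B.2 Proof of Proposition 5.3

Take $\delta=1$. For $0\le j<\lceil\log_2(C+1)\rceil$ and $0\le n\le C$, let $\beta_j(n)$ be the $j$-th binary digit of $n$. Set

$$\varepsilon_j=\frac{2^j}{8C}\le\frac18,\qquad\xi_j(n)=\frac14+\frac{n+2^j\lfloor n/2^j\rfloor}{4C}\in\left[\frac14,\frac34\right].$$

We use one head for each triple $h=(j,k,\sigma)$, where $1\le k\le5$ and $\sigma=\pm1$:

$$Z_h(n)=f_k(\xi_j(n))\,e^{\sigma\varepsilon_j\beta_j(n)},\qquad a_h=\frac{\sigma\kappa_k2^j}{2\sinh\varepsilon_j}.$$

**Correctness.** Summing over $k$ by Lemma 5.2, and then over $\sigma$, gives

$$\sum_{k,\sigma}a_h\frac{Z_h(i)}{Z_h(n)}=2^j\,\frac{\sinh\big(\varepsilon_j(\beta_j(i)-\beta_j(n))\big)}{\sinh\varepsilon_j}=2^j\big(\beta_j(i)-\beta_j(n)\big).$$

The last step holds because the digit difference lies in $\{-1,0,1\}$. Summing over $j$ gives (5) with $S_n=n$.

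**Monotonicity.** On $(0,1)$ we have $(\ln f_k)'\ge1/2$. From $n-1$ to $n$, the sequence $\xi_j$ increases by $1/(4C)$, and by a further $2\varepsilon_j$ if $2^j$ divides $n$. The digit $\beta_j$ changes only in the latter case. Therefore

$$\ln Z_h(n)-\ln Z_h(n-1)\ge\frac1{8C},$$

and $Z_h$ is a valid normalizer.

**Magnitudes.** On $[1/4,3/4]$ we have $1/4\le f_k\le7$, so $1/5\le Z_h\le8$. With the previous inequality, this gives $1/(40C)\le z_h(i)\le8$. Finally, $|\kappa_k|\le2$ gives $|a_h|\le2^j/\varepsilon_j=8C$. ∎

### B.3 Proof of Proposition 5.4

We first obtain (5) with $20N$ heads for an arbitrary real sequence $S_0,\ldots,S_C$.

**1. Create the critical points.** For $\zeta=(y,y')\in\mathbb R^N\times\mathbb R^N$ and $\theta\in\mathbb R^{N\times N}$, define

$$\Phi_\theta(\zeta)=\frac34\sum_{j=1}^N\Big[\ln\big(2+y_j+(\theta y')_j\big)-\ln(2-y_j)+\ln(2+y'_j)-\ln(2-y'_j)\Big].$$

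At $\theta=0$, the derivative in a coordinate $\zeta_l$ is $3/(4-\zeta_l^2)$. Every sign vector $\zeta$ thus solves $\nabla\Phi_0=\mathbf1$, with invertible Hessian $\frac23\operatorname{diag}(\zeta)$.

For $1\le p,q\le N$, take the sign vector whose only negative entries are $y_p$ and $y'_q$. By the implicit function theorem, it extends to a smooth solution $\zeta^{pq}(\theta)$ of $\nabla\Phi_\theta=\mathbf1$ for small $\theta$. Put $X_{pq}(\theta)=\mathbf1^\top\zeta^{pq}(\theta)$. Then $X_{pq}(0)=2N-4$.

**2. Move them independently.** Implicit differentiation at $\theta=0$ and $\zeta=\zeta^{pq}(0)$ gives

$$\frac{\partial X_{pq}}{\partial\theta_{jl}}=-\frac32\,\zeta^\top\nabla\!\left(\frac34\cdot\frac{y'_l}{2+y_j}\right)=-\frac94\cdot\frac{y'_l}{(2+y_j)^2}.$$

The Jacobian of $\theta\mapsto(X_{pq})$ at zero is therefore

$$-\tfrac14\,(\mathbf1\mathbf1^\top+8I)\otimes(\mathbf1\mathbf1^\top-2I),$$

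where both factors are $N\times N$. Their eigenvalues are $N+8,\,8$ and $N-2,\,-2$, so the Jacobian is invertible for $N\ge3$.

Since $N^2\ge C+1$, we can assign distinct pairs $(p,q)$ to $n=0,\ldots,C$. Write $\zeta^n$ for the corresponding solutions. By the inverse function theorem, for all sufficiently small $\varepsilon>0$ there is a small $\theta$ with

$$\mathbf1^\top\zeta^n(\theta)=2N-4+\varepsilon S_n\qquad(0\le n\le C).$$

**3. Read off the ratios.** Write $\Phi_\theta=\sum_{r=1}^{4N}\alpha_r\ln\ell_r$, where the $\ell_r$ are affine and $\sum_r\alpha_r=0$. The numbers $Y_r(n)=\ell_r(\zeta^n)$ are positive, being close to 1 or 3. Since the $\ell_r$ are affine,

$$\sum_r\alpha_r\frac{Y_r(i)}{Y_r(n)}=\sum_r\alpha_r\frac{\ell_r(\zeta^i)-\ell_r(\zeta^n)}{\ell_r(\zeta^n)}=\nabla\Phi_\theta(\zeta^n)^\top(\zeta^i-\zeta^n)=\varepsilon(S_i-S_n).$$

**4. Make the sequences increasing.** Choose $Q>2$ such that $Q/2>Y_r(n-1)/Y_r(n)$ for all $r$ and $n\ge1$. Put $\delta=Q^{-C}/2$ and $\xi(n)=\delta Q^n\in(0,1/2]$.

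At each step, both $\xi$ and $\xi+\delta$ grow by a factor of at least $Q/2$. The same therefore holds for every $f_k(\xi)$. Hence the $20N$ sequences

$$Z_{r,k}(n)=Y_r(n)f_k(\xi(n))$$

are positive and strictly increasing. By Lemma 5.2, they satisfy (5) with $a_{r,k}=\alpha_r\kappa_k/\varepsilon$.

**5. Assemble the model.** Fix $\tau_0\in\mathcal V$ and write

$$\sum_{i=1}^nw_i(t_i)=\sum_{i=1}^nw_i(\tau_0)+\sum_{\tau\ne\tau_0}\sum_{i=1}^n\big(w_i(\tau)-w_i(\tau_0)\big)\,\mathbf 1[t_i=\tau].$$

For each $\tau\ne\tau_0$, apply Steps 1–4 to the partial sums of $c_i=w_i(\tau)-w_i(\tau_0)$, and take $w$ in Section 3.3 to be the indicator of $\tau$. The remaining first sum depends only on $n$, so one of these heads can supply it by (3). In total we use $20N(|\mathcal V|-1)$ heads. ∎
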